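# On the Loss in Chaining for Processes on Euclidean Sets

Claude

*Autonomous unpublished manuscript*

**Summary.** We consider processes on a subset of $\mathbb R^n$ which satisfy $\mathbb E|X_s-X_t|^p\le|s-t|^p$, with $1<p\le n$, and ask by how much the majorizing measure bound can overestimate their largest expected oscillation. For $N$-point sets the worst ratio lies between $c(\log N)^{\theta}$ and $C(\log N)^{\theta}\log\log N$, where $\theta=(3-p)/(2p)$ for $p<2$ and $\theta=\lfloor p\rfloor/p^2$ for $p\ge2$. As an application we find, up to iterated logarithms, how fast the chaining integral of a compact Euclidean set may diverge if the uniform convergence theorem of Li, Pillai and Wolpert is to remain true on it for such increments.

## 1 Introduction

Let $T\subset\mathbb R^n$ be compact, with diameter $D>0$, and let $\mathcal N(T,a)$ be the least number of closed balls of radius $a$ that cover it. Li, Pillai & Wolpert (2008) study families of centered $L_2$ processes such that, for some $t_0\in T$ and as $\epsilon\to0$,
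$$\mathbb E(X^\epsilon_{t_0})^2\to0,\qquad \mathbb E|X^\epsilon_s-X^\epsilon_t|^\beta\le B_\epsilon|s-t|^{1+\alpha},\qquad B_\epsilon\to0. \tag{1}$$
They prove, on general metric spaces, that $\sup_T|X_t^\epsilon|\to0$ in probability under an entropy hypothesis. That hypothesis requires $\int_0^Da^\gamma\mathcal N(T,a)\,da<\infty$ for some $\gamma<\alpha$. We ask how far it can be relaxed.

For $\beta>1+\alpha$ the limit is set by Bednorz (2010). He showed that majorizing measures characterize boundedness under increment conditions whenever some power greater than one of the metric is again a metric. We treat the case $\beta=1+\alpha=p$, where this theorem does not apply. Consider the condition
$$\|X_s-X_t\|_p\le|s-t|. \tag{2}$$
Let $S(T)$ be the supremum of $\mathbb E\max_{s,t\in F}|X_s-X_t|$ over finite $F\subset T$ and processes on $T$ satisfying (2). For probability measures $\mu$ on $T$ put
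$$I_\mu(t)=\int_0^D\mu(B(t,r))^{-1/p}\,dr,\qquad M(T)=\inf_\mu\sup_{t\in T}I_\mu(t).$$
Chaining gives $S(T)\le32M(T)$ (Talagrand, 1990; Bednorz, 2006).

Talagrand also found a weaker integral condition that is necessary for boundedness, and showed that neither condition can be improved for general metric spaces. On $N$ points the two leave a factor $(\log N)^{1/p}$ undecided. For integer $p$ this factor occurs on grids in $[0,1]^p$, by the critical Sobolev embedding. We show that for noninteger $p$ it cannot occur in any fixed Euclidean space, and we find the exponent that replaces $1/p$.

Section 2 proves a lower bound for $S$ on every finite Euclidean set. Section 3 gives examples with the same exponent, and Section 4 returns to the families (1).

## 2 Main Result

Fix $n\ge2$ and $1<p\le n$. Write $p'=p/(p-1)$, $m=\lfloor p\rfloor$, $q=\max(p,2)$ and
$$\theta=\frac1p\Big(1-\frac{p-m}{q}\Big)=\begin{cases}(3-p)/(2p),&1<p<2,\\ \lfloor p\rfloor/p^2,&2\le p\le n.\end{cases}$$
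Positive constants $c,C$ depend only on $n$ and $p$. For a matrix, $|\cdot|$ is the Hilbert–Schmidt norm and $\|\cdot\|$ is the operator norm.

**Theorem 1.** *Let $N\ge16$ and $F\subset\mathbb R^n$, with $2\le|F|\le N$. There is a process on $\mathbb R^n$ satisfying (2) such that*
$$\mathbb E\max_{s,t\in F}|X_s-X_t|\ \ge\ \frac{c\,M(F)}{(\log N)^{\theta}\log\log N}.$$

**Remark 1.** The exponent cannot be lowered (Theorem 2). It jumps at each integer; at $p=2$, for instance, it jumps from $1/4$ to $1/2$.

The proof constructs maps close to the identity whose derivatives have almost rank $m$ at the scales that matter. This is in the spirit of the tangent fields of Alberti, Csörnyei & Preiss (2005) and their coarse version in David, Eriksson-Bique & Schul (2025). The use of optimal transport in Lemma 2 was suggested by Serre (2018).

We need three lemmas. The first is a known consequence of Fernique's convexity argument (see Bednorz, 2012), and we include its short proof.

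**Lemma 1.** *Let $F$ be finite, with $|F|\ge2$. Every probability measure $\nu$ on $F$ satisfies $\int I_\nu\,d\nu\le CM(F)$. Some $\nu$ satisfies both $\int I_\nu\,d\nu\ge cM(F)$ and $\max_FI_\nu\le CM(F)$.*

*Proof.* Let $Q$ range over the half-open dyadic cubes that meet $F$ and have side $r_Q\le D$. For any $\mu$ and $t\in F$,
$$\tfrac12\sum_{Q\ni t}r_Q\,\mu(3Q)^{-1/p}\le I_\mu(t)\le\sqrt n\sum_{Q\ni t}r_Q\,\mu(Q)^{-1/p}.\tag{3}$$
Let $\nu_*$ maximize $W(\nu)=\sum_Qr_Q\nu(Q)^{1/p'}$, with maximum $W_*$. It charges every point, since $x^{1/p'}$ has infinite slope at $0$. The Lagrange condition then gives $\sum_{Q\ni t}r_Q\nu_*(Q)^{-1/p}=W_*$ for all $t\in F$. By (3), $M(F)\le\max I_{\nu_*}\le\sqrt nW_*$, and $\int I_\nu\,d\nu\le\sqrt nW_*$ for every $\nu$.

Conversely, Hölder's inequality and (3) give, for any $\mu$,
$$W_*\le\Big(\sum_Q\frac{r_Q\nu_*(Q)}{\mu(3Q)^{1/p}}\Big)^{1/p'}\Big(\sum_Qr_Q\mu(3Q)^{1/p'}\Big)^{1/p}\le\Big(2\int I_\mu\,d\nu_*\Big)^{1/p'}(3^nW_*)^{1/p}.$$
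Hence $W_*\le CM(F)$ and $W_*\le C\int I_{\nu_*}d\nu_*$. ∎

In the next lemma $|K|$ denotes Lebesgue measure.

**Lemma 2.** *Let $K\subset\mathbb R^d$ be compact, with $|K|>0$ and $d\le n$. There is a convex $C^{1,1}$ function $\varphi$ on $\mathbb R^d$ such that $|\nabla\varphi|\le C|K|^{1/d}$, $0\le D^2\varphi\le I$ a.e., and $\Delta\varphi\ge1$ a.e. on $K$.*

*Proof.* Choose $\ell$ with $|B(0,\ell)|=2|K|$. By Brenier (1991), there is a convex function $\psi$ whose gradient carries the uniform law on $K$ to the uniform law on $B(0,\ell)$. Replacing $\psi$ by the supremum of its affine minorants with slopes in this ball, we may assume it is $\ell$-Lipschitz on $\mathbb R^d$. Set
$$\varphi(x)=\sup_Z\mathbb E\big[\psi(x+Z)-|Z|^2/2\big],$$
where $Z$ ranges over centered random vectors with finitely many values. Then $\psi\le\varphi\le\psi+\ell^2/2$, and $\varphi$ is convex and $\ell$-Lipschitz.

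With $v=|x|^2/2-\psi$, the function $u=|x|^2/2-\varphi$ equals $\inf_Z\mathbb Ev(x+Z)$, the convex envelope of $v$. Since $\varphi$ and $u$ are both convex, $\nabla\varphi$ is $1$-Lipschitz and $0\le D^2\varphi\le I$.

On $A=K\cap\{\varphi=\psi\}$ we have $\nabla\psi=\nabla\varphi$ a.e. The transport property gives $2|A|\le|\nabla\varphi(A)|\le|A|$, so $|A|=0$.

Let $x\in K\setminus A$. As $v$ is continuous and superlinear, the infimum defining $u(x)$ is attained. The minimizer $Z$ is not identically zero, because $u(x)<v(x)$. From $u(x)\le\mathbb Eu(x+Z)\le\mathbb Ev(x+Z)=u(x)$ it follows that $u$ is affine on a segment through $x$. Thus $D^2\varphi(x)$, if it exists, has the eigenvalue $1$. ∎

**Lemma 3.** *Let $\mathcal Q$ be a family of $k\ge1$ axis-parallel cubes of side $r$ in $\mathbb R^n$. There are a smooth function $\varphi$ and orthogonal projections $\Pi_Q$ of rank $n-m$ such that*
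$$|\nabla\varphi|\le Crk^{1/(m+1)},\qquad0\le D^2\varphi\le I,\qquad D^2\varphi\ge c\,\Pi_Q\ \text{ on each }Q\in\mathcal Q.$$

*Proof.* If $m=n$ take $\varphi=0$. Otherwise scale to $r=1$, and put $d=m+1$ and $\Gamma=\binom nd$. Let $\pi_1,\dots,\pi_\Gamma$ be the projections onto the coordinate $d$-planes. Apply Lemma 2 to the closure of $\pi_i(\bigcup\mathcal Q)$, whose measure is at most $k$, to obtain $\varphi_i$. Let $\varphi$ be the convolution of $\Gamma^{-1}\sum_i\varphi_i\circ\pi_i$ with a fixed smooth, compactly supported probability density that is positive on $[-1,1]^n$. The first two bounds follow.

For $x\in Q$,
$$D^2\varphi(x)\ge c\sum_i\int_QD^2(\varphi_i\circ\pi_i).$$
The $i$th integral is positive semidefinite with trace at least $1$. It therefore dominates $v_iv_i^{\mathsf T}/d$ for some unit vector $v_i$ in the range of $\pi_i$. It remains to show that $H=\sum_iv_iv_i^{\mathsf T}$ has $n-m$ eigenvalues of size at least $1/\Gamma$.

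Let $V$ be spanned by eigenvectors for the $d$ smallest eigenvalues of $H$. By the Cauchy–Binet formula some $\pi_i|_V$ has squared determinant at least $1/\Gamma$. Its singular values are at most $1$, so each is at least $\Gamma^{-1/2}$. Hence there is $z\in V$ with $\pi_iz=v_i$ and $|z|^2\le\Gamma$. Since $z^{\mathsf T}Hz\ge1$, the $d$th smallest eigenvalue is at least $1/\Gamma$. ∎

*Proof of Theorem 1.* Scale $F$ to diameter $1$ and write $M=M(F)$. Let $S^*$ be the supremum of $\mathbb E\max_{s,t\in F}|X_s-X_t|$ over processes satisfying (2) on all of $\mathbb R^n$. Linear functions show that $S^*\ge1$. Also $M\le N^{1/p}$, so we may assume that $L=\lceil\log_2N\rceil$ is large.

Take $\nu$ from the second part of Lemma 1, let $U$ have law $\nu$, and put
$$a(t,r)=r\,\nu(B(t,r))^{-1/p},\qquad A_k=\mathbb E\,a(U,2^{-k}).$$
Then
$$\sum_{k\ge1}A_k\ge cM,\qquad \nu(B(t,r))\ge c(r/M)^p\quad(t\in F,\ r\le1).\tag{4}$$

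We use two elementary facts. First, if a set $V$ is covered by $k$ sets of diameter at most $r$, then
$$\int_V\nu(B(t,r))^{-1}\,\nu(dt)\le k.\tag{5}$$
Second, let $x\mapsto X_x$ be a smooth function determined by $U$ and vanishing at distance more than $2\sqrt n$ from $F$. Then
$$\sup_x\|\nabla X_x\|_p\le A\quad\Longrightarrow\quad\mathbb EX_U\le CAS^*.\tag{6}$$
Indeed, $X/A$ satisfies (2), and $\|X_t\|_p\le CA$ for any fixed $t\in F$.

*Step 1: choice of scales.* Fix a smooth $\zeta:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Applying (5) and (6) to $a(U,2^{-k})\zeta(2^k|x-U|)$ gives $A_k\le CS^*$. By (5) we also have $A_k\le2^{-k}N^{1/p}$, so $\sum_{k>L}A_k\le1$.

Let $\Lambda\in[L^3,2L^3)$ be a power of two. Let $b=\Lambda^\kappa$, where $\kappa$ is a fixed integer with $\kappa(1-\frac p{m+1})\ge n+2$. Split the indices $\log_2\Lambda\le k\le L$ into residue classes modulo $\log_2b$, and keep the class with the largest sum of the $A_k$. We obtain dyadic scales $\rho_1,\dots,\rho_J$, with $J\le L$, $\rho_{j+1}=\rho_j/b$ and $r_j:=\Lambda\rho_j\le1$, such that
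$$M\le C\log L\,\Big(S^*+\sum_j\mathbb E\,a(U,\rho_j)\Big).\tag{7}$$

Let $\mathcal D_j$ be the partition into half-open cubes with vertices in $z+r_j\mathbb Z^n$. The *children* of such a cube are its $b^n$ subcubes of side $r_j/b$. Put $\eta=1/(4nL)$. Let $F_0$ consist of the points of $F$ that, for every $j$, are at distance at least $\eta r_j$ from the boundaries of the cubes of $\mathcal D_j$. For $z$ uniform in $[0,1)^n$, each point belongs to $F_0$ with probability at least $1/2$. Fix $z$ so that the event $\{U\in F_0\}$ carries at least half of the sum in (7).

Call $P\in\mathcal D_j$ *light* if it meets $F_0$ and $\nu(P)\le\Lambda^n(r_j/M)^p$. At most $\Lambda^{-n}(M/r_j)^p$ cubes of $\mathcal D_j$ violate this inequality, and each is covered by $C\Lambda^n$ sets of diameter $\rho_j$. By (5) and Hölder's inequality they contribute at most $CM/\Lambda$ to $\mathbb E\,a(U,\rho_j)$. Their total contribution to (7) is at most $CML^{-2}\log L$, which can be absorbed on the left.

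Write $\rho_P=\rho_j$ for $P\in\mathcal D_j$. From now on, sums over $P$ run over light cubes. We have shown that
$$M\le C\log L\,(S^*+\Sigma),\qquad\Sigma=\mathbb E\Big[\mathbf 1_{\{U\in F_0\}}\sum_{P\ni U}a(U,\rho_P)\Big].\tag{8}$$

*Step 2: contractions.* Let $P\in\mathcal D_j$ be light. In each child that meets $F_0$ choose a point of $F_0$. The balls of radius $r_j/b$ about these points lie in $P$ and have bounded overlap. By (4) there are at most $C\Lambda^nb^p$ such children. Lemma 3, applied to them, gives projections $\Pi_Q$ and a function $\varphi_P$ with
$$|\nabla\varphi_P|\le C(r_j/b)(\Lambda^nb^p)^{1/(m+1)}\le\rho_j.$$

Choose a smooth $\chi_P:\mathbb R^n\to[0,1]$, supported in the interior of $P$, equal to $1$ on these children, and with $|\nabla\chi_P|\le C/(\eta r_j)$. Then $\rho_j|\nabla\chi_P|\le1/L$. Define
$$g_j(x)=x-\sum_{P\in\mathcal D_j}\chi_P(x)\nabla\varphi_P(x),\qquad\Psi_j=g_j\circ\cdots\circ g_J,\qquad\Psi_{J+1}=\mathrm{id}.$$
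We have $\|Dg_j\|\le1+1/L$. Moreover, $g_j$ moves $x\in P$ by at most $\min(\rho_j,\operatorname{dist}(x,\partial P)/L)$. Consequently $\Psi_j$ maps every cube of $\mathcal D_j$ into itself, and
$$|\Psi_j(x)-x|\le2\rho_j,\qquad\|D\Psi_j\|\le e.\tag{9}$$

We next assign a projection $\Theta_P$ of rank $n-m$ to each light $P\in\mathcal D_j$. If $P$ has no light proper ancestor, choose it arbitrarily. Otherwise let $P^*\in\mathcal D_i$ be the smallest such ancestor, let $Q$ be the child of $P^*$ containing $P$, and set $\Theta_P=\Pi_Q$. With $\sigma_P(x)=|\Theta_PD\Psi_j(x)|$, we claim that
$$\sum_{P\ni x}\sigma_P(x)^2\le C\qquad\text{for every }x\in\mathbb R^n.\tag{10}$$

Put $E_i=|D\Psi_i(x)|^2$. Then $E_{J+1}=n$, and $0\le E_i\le E_{i+1}+C/L$ for all $i$. Suppose $x\in P$, with $P^*$ and $Q$ as above. The maps $g_l$ with $i<l<j$ are the identity on $P$, so $\Psi_{i+1}=\Psi_j$ on $P$. At the point $\Psi_j(x)\in Q$ we have $Dg_i=I-H$, where $c\Theta_P\le H\le I$. Since $(I-H)^2\le I-H\le I-c\Theta_P$,
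$$E_i\le E_{i+1}-c\,\sigma_P(x)^2.$$
Different light cubes containing $x$ have different indices $i$, and at most one of them has no light proper ancestor. Summing over $i$ proves (10).

*Step 3: the process.* Let $R=L^{1/q}$. For light $P\in\mathcal D_j$ and $t\in P\cap F_0$ define
$$\|v\|_P=\rho_j^{-1}\big(R^{-2}|v|^2+|\Theta_Pv|^2\big)^{1/2},\qquad f_{P,t}(x)=\zeta\big(\|\Psi_j(x)-\Psi_j(t)\|_P\big).$$
By (9), $f_{P,t}$ is supported in $\{\|x-t\|_P\le8\}$, which lies in $P$ because $8R\rho_j<\eta r_j$. It equals $1$ on $B(t,\rho_j/4)$, a neighbourhood of the child containing $t$. Its gradient satisfies
$$|\nabla f_{P,t}(x)|\le C\rho_j^{-1}\big(R^{-1}+\sigma_P(x)\big).$$

Set
$$X_x=\mathbf 1_{\{U\in F_0\}}\sum_{P\ni U}a(U,\rho_P)\,f_{P,U}(x),$$
so that $\mathbb EX_U=\Sigma$. Each summand is constant near the supports of all finer ones. Hence at most one has nonzero gradient at a given $x$. The set $\{t:\|x-t\|_P\le8\}$ is covered by $CR^m$ sets of diameter $\rho_P$. Therefore (5), (10) and Hölder's inequality give
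$$\mathbb E|\nabla X_x|^p\le CR^m\sum_{P\ni x}\big(R^{-p}+\sigma_P(x)^p\big)\le CR^m\big(LR^{-p}+L^{1-p/q}\big)\le CL^{p\theta}.$$
By (6), $\Sigma\le CL^\theta S^*$. Now (8) yields $M\le CS^*L^\theta\log L$, which proves the theorem. ∎

## 3 Near Optimality of the Bound

**Theorem 2.** *For every large integer $L$ there is $F_L\subset\mathbb R^n$ with*
$$|F_L|\le C^L,\qquad M(F_L)\ge cL,\qquad S(F_L)\le CL^{1-\theta}.$$
*If $p<2$, the set is planar and also satisfies $\int_0^1a^{p-1}\mathcal N(F_L,a)\,da\ge cL$.*

Together with Theorem 1, this shows that for $N\ge16$
$$c(\log N)^\theta\le\sup_{F\subset\mathbb R^n,\ 2\le|F|\le N}\frac{M(F)}{S(F)}\le C(\log N)^\theta\log\log N.\tag{11}$$

**Remark 2.** For $p\ge2$ the example is the product of a cube and a Cantor set. Its exponent is the counterpart of one in the limiting embeddings for anisotropic Lipschitz classes (see Kolyada, 2023). For $p<2$ we use curves that repeatedly split and rejoin at angles of order $L^{-1/2}$. They form a randomized planar version of the spaces of Laakso (2000); see also Lang & Plaut (2001).

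We repeatedly use the bound $\mathbb E\max_{i\le k}|Z_i|\le k^{1/p}\max_i\|Z_i\|_p$.

*Proof for $1<p<2$.* Put $\lambda=2^{1/(p-1)}>2$, $r_k=\lambda^{-k}$ and $R=\sqrt L$. Given phases $\xi_k\in[0,1]$ and signs $\omega\in\{-1,1\}^L$, let
$$H_k=Rr_k(\xi_k+\mathbb Z),\qquad y_\omega(x)=\frac1R\sum_{k=1}^L\omega_k\operatorname{dist}(x,H_k).$$
Let $K=\lceil\lambda^L\rceil$, and define
$$\mathcal G=[0,1]\cap\big(K^{-1}\mathbb Z\cup H_1\cup\dots\cup H_L\big),\qquad F_L=\{(x,y_\omega(x)):x\in\mathcal G,\ \omega\in\{-1,1\}^L\}.$$
Clearly $|F_L|\le C^L$.

We first choose the phases. Let $\nu$ be the law of $(x,y_\omega(x))$, with $x$ uniform on $\{1/K,\dots,1\}$ and $\omega$ uniform and independent of $x$. For $1\le k\le L$ put $\pi_k=(\nu\otimes\nu)\{|t-t'|\le r_k\}$.

Take two independent samples $(x,\omega)$ and $(x',\omega')$. We have $|x-x'|\le r_k$ with probability at most $3r_k$. Suppose this occurs and the signs first differ at $j\le k$. Then $y_\omega(x)-y_{\omega'}(x')$ is within $r_k$ of $\pm2R^{-1}\operatorname{dist}(x,H_j)$ plus a quantity independent of $\xi_j$. For independent uniform phases, $2R^{-1}\operatorname{dist}(x,H_j)$ is uniform on $[0,r_j]$. As $\lambda>2$,
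$$\mathbb E_\xi\pi_k\le3r_k\Big(2^{-k}+\sum_{j\le k}2^{-j}\,\frac{4r_k}{r_j}\Big)\le Cr_k2^{-k}=Cr_k^p.$$

We may thus fix phases such that $\pi_k\le Cr_k^p$ for at least half of the indices $k$. By Jensen's inequality, for each such $k$ the range $r_k/2\le r\le r_k$ contributes at least $c$ to $\int I_\nu\,d\nu$. Lemma 1 gives $M(F_L)\ge cL$. By Cauchy–Schwarz, $\mathcal N(F_L,r_k/2)\ge1/\pi_k$, which gives the entropy bound.

Now let $X$ satisfy (2) on $F_L$. Write $X(x,\omega)$ for its value at $(x,y_\omega(x))$, and interpolate linearly in $x$ between consecutive points of $\mathcal G$. Let $G(x)^p$ be the average over $\omega$ of $|\partial_xX(x,\omega)|^p$. By orthogonality of the signs, the average of $|y_\omega(x)-y_\omega(x')|^2$ is at most $LR^{-2}|x-x'|^2=|x-x'|^2$. Since $p<2$, it follows that $\mathbb E\int_0^1G^p\le2$.

Fix $(x,\omega)$. Let $Y_k$ be the average of $X(\cdot,\omega')$ over those $\omega'$ that agree with $\omega$ in the first $k$ places. Then $|Y_k'|\le2^{k/p}G$. Put $x_{L+1}=x$ and $x_0=0$. For $k=L,\dots,1$ let $x_k$ be the largest point of $H_k\cup\{0\}$ not exceeding $x_{k+1}$. We have
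$$X(x,\omega)-Y_0(0)=\sum_{k=0}^L\big[Y_k(x_{k+1})-Y_k(x_k)\big]+\sum_{k=1}^L\big[Y_k(x_k)-Y_{k-1}(x_k)\big].$$

The intervals $[x_k,x_{k+1}]$ do not overlap and have lengths at most $Rr_k$. By Hölder's inequality the first sum is bounded, uniformly in $(x,\omega)$, by
$$\|G\|_{L_p[0,1]}\Big(\sum_{k=0}^L2^{kp'/p}Rr_k\Big)^{1/p'}=\|G\|_{L_p[0,1]}\big(R(L+1)\big)^{1/p'}.$$

In the second sum the $k$th term vanishes if $x_k\in H_k$, since $y_\omega(x_k)$ then does not depend on $\omega_k$. Otherwise $x_k=0$. There are $2^k$ variables $Y_k(0)-Y_{k-1}(0)$, each of $L_p$ norm at most $r_k$. The expected maximum of the second sum is therefore at most $\sum_k2^{k/p}r_k\le C$.

Since $Y_0(0)$ does not depend on $(x,\omega)$, we conclude that $S(F_L)\le CL^{3/(2p')}=CL^{1-\theta}$. ∎

*Proof for $2\le p\le n$.* Put $\tau=p-m$. Let $\mathcal C$ consist of the numbers $\sum_{k=1}^L\omega_k2^{-k}$, where $\omega_k\in\{0,1\}$ and $\omega_k=0$ unless $\lfloor k\tau\rfloor>\lfloor(k-1)\tau\rfloor$. The first $k$ digits divide $\mathcal C$ into $2^{\lfloor k\tau\rfloor}$ classes of equal size. Let $R\in[L^{1/p},2L^{1/p})$ be a power of two, let $\ell_k=\min(1,R2^{-k})$, and set
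$$F_L=\big(\ell_L\mathbb Z^m\cap[0,1]^m\big)\times\mathcal C.$$
This set fits in $\mathbb R^n$, because $\mathcal C$ is a point when $p$ is an integer. The uniform measure gives mass at most $Cr^p$ to balls of radius $r\ge\ell_L$. By Lemma 1, $M(F_L)\ge cL$.

Let $X(x,y)$ satisfy (2) on $F_L$, and interpolate multilinearly in $x$. Then $\|\nabla_xX(x,y)\|_p\le C$ and $\|X(x,y)-X(x,y')\|_p\le|y-y'|$. Let $G^p$ be the average over $y$ of $|\nabla_xX|^p$, so that $\mathbb E\int G^p\le C$.

Fix $(x,y)\in F_L$. Let $Y_k$ be the average of $X(\cdot,y')$ over the $k$th class of $y$. Then $|\nabla Y_k|\le2^{k\tau/p}G$. Choose nested closed dyadic cubes $B_k\subset[0,1]^m$ of side $\ell_k$ containing $x$, and write $\langle\cdot\rangle_k$ for the mean over $B_k$. We have
$$X(x,y)-\langle Y_0\rangle_0=\big[X(x,y)-\langle Y_L\rangle_L\big]+\sum_{k=1}^L\langle Y_k-Y_{k-1}\rangle_k+\sum_{k=0}^{L-1}\big[\langle Y_k\rangle_{k+1}-\langle Y_k\rangle_k\big].$$

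The first bracket has expected maximum at most $C\ell_L|F_L|^{1/p}\le CR^{\tau/p}$. The next sum has expected maximum at most
$$C\sum_{k=1}^L2^{-k}\big(\ell_k^{-m}2^{k\tau}\big)^{1/p}\le C\big(1+LR^{-m/p}\big).$$

In the last sum the terms with $2^k<R$ vanish. By Poincaré's inequality the remaining terms total at most $C\int G\sum_kw_k\mathbf 1_{B_k}$, where $w_k=\ell_k^{1-m}2^{k\tau/p}$. Over these indices $w_k$ at least doubles at each step, and $w_k|B_k|^{1/p'}=R^{\tau/p}$. Hence
$$\Big\|\sum_kw_k\mathbf 1_{B_k}\Big\|_{p'}\le2R^{\tau/p}L^{1/p'}.$$
Combining the three estimates gives
$$S(F_L)\le C\big(R^{\tau/p}L^{1/p'}+LR^{-m/p}\big)\le CL^{1-m/p^2}.\qquad∎$$

## 4 Application: Uniform Convergence of Families of Processes

Call a compact set $T$ *admissible* if $\sup_T|X^\epsilon_t|\to0$ in probability for every family of separable, centered $L_2$ processes satisfying (1) with $\beta=1+\alpha=p$. Define the truncated chaining integral
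$$M(T,\delta)=\inf_\mu\sup_{t\in T}\int_\delta^D\mu(B(t,r))^{-1/p}\,dr.$$
Chaining proves admissibility when this stays bounded as $\delta\to0$. We can now say how much divergence is possible.

**Proposition 1.** *Let $1<p\le n$.*

1. *Every admissible $T\subset\mathbb R^n$ satisfies $M(T,\delta)=O\big((\log\frac1\delta)^\theta\log\log\frac1\delta\big)$ as $\delta\to0$.*
2. *Some admissible $T\subset\mathbb R^n$ satisfies $M(T,\delta)\ge c(\log\frac1\delta)^\theta(\log\log\frac1\delta)^{-2}$ for all small $\delta$.*
3. *If $\alpha=p-1<2/3$, this set can be taken planar and such that $\int_0^Da^\alpha\mathcal N(T,a)\,da=\infty$.*

In part 3 the conclusion of Li, Pillai and Wolpert holds although their entropy hypothesis fails even with $\gamma=\alpha$.

*Proof.* We first check that $T$ is admissible exactly when $S(T)<\infty$. Sufficiency follows from Markov's inequality.

If $S(T)=\infty$, choose $X$ satisfying (2) with $X_{t_0}=0$, and a finite $F\subset T$, such that $Z=\max_F|X_t|$ has arbitrarily large norm $A=\|Z\|_p$. Work under the probability measure $(Z/A)^p\,d\mathbb P$. Truncate $X/Z$ to $[-1,1]$ and multiply it by an independent random sign. The result is centered and bounded, vanishes at $t_0$, and satisfies the increment bound in (1) with $B_\epsilon=A^{-p}$. Its absolute value has supremum $1$ almost surely, so $T$ is not admissible.

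For part 1, let $F$ be a maximal $\delta/2$-separated subset of $T$. Then $|F|=O(\delta^{-n})$, and $M(T,\delta)\le2M(F)$ for small $\delta$. Restricting the process of Theorem 1 to $T$ gives the claim.

For part 2, put $L_j=2^j$ for large $j$. Let $T_j$ be a translate of $j^{-2}L_j^{\theta-1}F_{L_j}$ that contains the origin, and let $T=\bigcup_jT_j$. Since $\operatorname{diam}T_j\le S(T_j)\le Cj^{-2}$, the set $T$ is compact and $S(T)\le2\sum_jS(T_j)<\infty$.

Given a probability measure on $T$, push it to $T_j$ by a nearest-point map and average the result with the uniform measure on $T_j$. This shows that
$$cj^{-2}L_j^\theta\le M(T_j)\le4M(T,\delta)+4\delta|T_j|.$$
Take $\delta=C^{-L_j}$, with $C$ as in Theorem 2, and use monotonicity in $\delta$ between these values. Part 2 follows.

Finally, for $p<2$ the last assertion of Theorem 2 gives, after scaling,
$$\int_0^Da^{p-1}\mathcal N(T,a)\,da\ge cj^{-2p}L_j^{1-p(1-\theta)}=cj^{-2p}L_j^{(5-3p)/2}.$$
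This tends to infinity when $p<5/3$, which proves part 3. ∎

**Remark 3.** We do not know whether the factor $\log\log N$ in (11) can be removed, or whether the range $\alpha<2/3$ in part 3 is the largest possible.
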